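# Tight Approximation Exponents for One Step of Incremental Clustering under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Incremental algorithms for minimum sum-of-squares clustering pass from $k-1$ to $k$ centers by solving a nonsmooth auxiliary problem for the new center and then improving all centers. We ask which fraction of the best possible decrease such a step can guarantee in polynomial time on $m$ data points, when $k$ and the dimension are part of the input. If the given centers are globally optimal, we prove that splitting one cluster recovers a fraction $\Omega(1/\sqrt{m\log m})$. For arbitrary centers, the farthest data point recovers $1/m$. Assuming the randomized exponential time hypothesis (ETH), we prove that neither exponent can be improved. For every $\varepsilon>0$, the fraction $m^{-1/2+\varepsilon}$ cannot be guaranteed at global minimizers, and $m^{-1+\varepsilon}$ cannot be guaranteed at strict local minimizers. This holds both for the auxiliary problem and for the full step. For a deterministic full step from a global minimizer, the assumption $\mathrm P\ne\mathrm{NP}$ suffices. We also show, unconditionally, that a drop of the optimal value between consecutive numbers of clusters is at most $O(\sqrt m)$ times any earlier drop, and that this order is attained.

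*Keywords:* Cluster analysis, Incremental algorithms, Nonsmooth optimization, Global optimization, Hardness of approximation

## 1. Introduction

The minimum sum-of-squares clustering (MSSC) problem asks for $k$ centers that minimize the total squared distance from $m$ data points to their nearest centers. A successful family of methods builds the centers one at a time. It includes the global $k$-means algorithm [1], its modifications based on the *auxiliary clustering problem* [2, 3], and the diagonal bundle method of Karmitsa, Bagirov and Taheri [4]. Each step looks for a new center that decreases the objective as much as possible, and then applies a local method to all centers.

The convergence theory in [4] concerns stationary points. The global quality of the result rests on the incremental step, and it is supported by experiments. The incremental approach is known to be inexact [5]. The aim of this paper is to determine how accurate one polynomial time step can be, whichever starting points and local method are used.

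The relative error in the objective is too coarse for this purpose. Suppose that the given $k-1$ centers are optimal. If their relative error for $k$ clusters exceeds a fixed $\varepsilon$, then the approximation scheme of [6] applies. Otherwise, a step that does nothing already has error at most $\varepsilon$. We therefore measure the *decrease* produced by the step. This is the quantity used to rank candidate centers in [1, 3]. With dual variables in place of the current squared distances, it is also the objective of the pricing problem in column generation for MSSC [7].

The MSSC problem is NP-hard [8] and hard to approximate within some constant [9], and it has constant factor approximations (see [10] for recent progress). These results do not determine the approximability of the decrease. With one given center, the auxiliary problem is NP-hard [11]. It is then a positive semidefinite ratio problem, for which eigenvector rounding loses only logarithmic factors [12, 13]. Work on nested solutions, such as [14], compares objective values rather than decreases. To our knowledge, no polynomial inapproximability factor has been published for the auxiliary problem.

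Table 1 summarizes our results. A ratio $R$ means that the fraction $1/R$ of the best decrease is guaranteed. Every entry applies both to the auxiliary problem and to the full step, in which all centers may move.

Table 1: Approximation ratios in polynomial time, for every fixed $\varepsilon>0$.

| Given $k-1$ centers | Achieved | Impossible under randomized ETH |
|---|---|---|
| Strict local minimizer | $m$ | $m^{1-\varepsilon}$ |
| Global minimizer | $O(\sqrt{m\log m})$ and $O(k\log m)$ | $m^{1/2-\varepsilon}$ and $k^{1-\varepsilon}$ |

Thus, at a local minimizer, the trivial farthest point rule has the best possible exponent under randomized ETH. Global optimality of the previous solution halves this exponent. In the hard instances, $k$ and the dimension grow with $m$.

Our algorithm is a variant of principal direction splitting [15]. Its analysis adapts the capture arguments used for swap heuristics [16, 17]. The main lower bound starts from a theorem of Harrow and Montanaro on product states [18], which was applied to matrix norms in [19]. The tails of Gaussian bilinear forms [20] turn its constant gap into a large ratio between two probability exponents. Subsampling, an idea familiar from the independent set problem [21], then gives a nearly linear gap. A second reduction, which needs only $\mathrm P\ne\mathrm{NP}$, builds on the encoding of vertex cover in [9].

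Section 2 collects the background, and Section 3 defines the problems. The algorithm is analyzed in Section 4. The two reductions are given in Sections 5 and 6, and Section 7 contains the conclusions.

## 2. Notations and Background

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $s_+=\max\{s,0\}$. Data sets may contain repeated points, which are counted with multiplicity. Inputs and outputs of algorithms are rational.

The centroid of a nonempty finite set $S\subset\mathbb R^n$ is denoted by $\mu(S)$. For every $y$,

$$\sum_{a\in S}\|a-y\|^2=\sum_{a\in S}\|a-\mu(S)\|^2+|S|\,\|\mu(S)-y\|^2. \tag{1}$$

Consequently, for every $x$,

$$\max_y\sum_{a\in S}\big(\|a-x\|^2-\|a-y\|^2\big)=|S|\,\|\mu(S)-x\|^2, \tag{2}$$

and the maximum is attained at $y=\mu(S)$.

The following hypothesis is used only in Section 5. By the sparsification lemma [22], it makes no difference whether variables or clauses are counted.

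ASSUMPTION 1 (Randomized ETH). There is $c>0$ such that no randomized algorithm with error probability at most $1/3$ decides satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{cN})$.

We also need the matrix form of the two-prover protocol for 3-SAT, with amplified soundness. It is due to Harrow and Montanaro, who build on [23].

THEOREM 2.1. [18] *Fix $\eta>0$. With each 3-CNF formula having $N$ clauses one can associate a Hermitian matrix $0\preceq T\preceq I$ on $\mathbb C^s\otimes\mathbb C^s$, where $s\le 2^{\sqrt N\operatorname{polylog}N}$, such that*

$$\max_{\|x\|=\|y\|=1}(x\otimes y)^*T(x\otimes y)$$

*equals $1$ if the formula is satisfiable and is at most $\eta$ otherwise. The matrix can be computed to any accuracy $s^{-O(1)}$ in time $2^{\sqrt N\operatorname{polylog}N}$.*

## 3. Incremental Approach to Clustering Problems

*Clustering Problem.* Let $A\subset\mathbb R^n$ consist of $m$ points. For a finite collection $Y$ of centers put

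$$F(Y)=\sum_{a\in A}\min_{y\in Y}\|a-y\|^2 .$$

This is $m$ times the cluster function of [4]. Let $F_l^*$ be the minimum of $F$ over $l$ centers, and let

$$\Delta_l=F_{l-1}^*-F_l^* .$$

For $l\le m$, the value $F_l^*$ is also the least sum of squares around the centroids over all partitions of $A$ into $l$ nonempty clusters.

*Auxiliary Clustering Problem.* Let $X=(x^1,\dots,x^{k-1})$ be given, where $k\ge2$. Assigning each point to a nearest center divides $A$ into *cells* $A^1,\dots,A^{k-1}$. Put $r_a=\min_i\|a-x^i\|^2$. The auxiliary problem of [2, 4] is to minimize $\frac1m\sum_{a}\min\{r_a,\|a-y\|^2\}$. Equivalently, it is

$$\begin{cases}\text{maximize}& G(y)=\sum_{a\in A}\big(r_a-\|a-y\|^2\big)_+\\ \text{subject to}& y\in\mathbb R^n.\end{cases} \tag{3}$$

Here $G(y)=F(X)-F(X\cup\{y\})$. We denote the optimal value by $G^*$. An algorithm has *ratio $R$ for the auxiliary problem* if it returns $y$ with $G(y)\ge G^*/R$.

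*Full Step.* If all centers may move, the best decrease is $D^*=F(X)-F_k^*$. An algorithm has *ratio $R$ for the full step* if it returns $k$ centers $Y$ with $F(X)-F(Y)\ge D^*/R$. In both problems, a randomized algorithm must succeed with probability at least $2/3$.

*Quality of Given Centers.* The collection $X$ is a global minimizer if $F(X)=F_{k-1}^*$, and then $D^*=\Delta_k$.

Suppose that every point has a unique nearest center and that every center is the centroid of its nonempty cell. Near $X$, the function $F$ is then a strictly convex quadratic with its minimum at $X$. Hence $X$ is a strict local minimizer. In particular, it is inf-stationary in the sense of [4].

## 4. Splitting Algorithm

In this section we compare the best decrease with the gain from splitting a single cell. Define

$$r=\max_{a\in A}r_a,\qquad g=\max_i\ \max_{\emptyset\ne S\subseteq A^i}|S|\,\|\mu(S)-x^i\|^2 .$$

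The definitions and (2) give

$$r\le g\le G^*\le D^*\le mr. \tag{4}$$

ALGORITHM 4.1. Splitting one cell.

Step 1: (*Directions*) For each nonempty cell form the matrix $\sum_{a\in A^i}(a-x^i)(a-x^i)^T$. Compute a vector $u^i$ whose Rayleigh quotient is at least half of the largest eigenvalue $\lambda_i$.

Step 2: (*Candidates*) Sort $A^i$ by the values $(a-x^i)^Tu^i$. Take as candidates all initial segments, all final segments and all singletons.

Step 3: (*New Center*) Over all cells, choose a candidate $S\subseteq A^i$ maximizing $|S|\,\|\mu(S)-x^i\|^2$. Return $y=\mu(S)$.

The algorithm is deterministic and runs in polynomial time. For Step 1 it suffices to run $O(\log n)$ power iterations from every coordinate vector.

LEMMA 4.1. *The output satisfies $G(y)\ge r$ and $G(y)\ge g/(4(1+\ln m))$.*

*Proof.* Let $\hat g$ be the maximum in Step 3. By (2), $G(y)\ge\hat g$, and the singletons give $\hat g\ge r$.

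Fix a cell, and let $z_1\ge z_2\ge\cdots$ be the projections of the vectors $a-x^i$ on $u^i/\|u^i\|$. If $z_j>0$, then

$$jz_j^2\le (z_1+\dots+z_j)^2/j\le\hat g .$$

Hence the squares of the positive projections sum to at most $(1+\ln m)\hat g$. The same holds for the negative ones, so $\lambda_i/2\le2(1+\ln m)\hat g$. Finally, $g\le\max_i\lambda_i$ by the Cauchy–Schwarz inequality. □

The next theorem is the main estimate of this section. It makes no optimality assumption on $X$.

THEOREM 4.2. *For any $k-1$ centers $X$ and every $l\ge k$,*

$$\Delta_l\le\min\big\{500\,(k-1)\,g,\ \ 1100\sqrt{m\,r\,g}\big\}.$$

*Proof.* Assume that $\Delta_l>0$. Let $C=(c^1,\dots,c^l)$ be a global minimizer with clusters $C^1,\dots,C^l$. These clusters are nonempty, and $c^j=\mu(C^j)$. Let

$$\rho=\min_j\big(F(C\setminus\{c^j\})-F(C)\big)$$

be the least cost of deleting a center. Since $\rho\ge\Delta_l$, it suffices to bound $\rho$.

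Adding any center $y$ to $C$ gains at most $\rho$. Indeed, let $C'$ be obtained from $C$ by the cheapest deletion. Adding $y$ gains at least as much for $C'$ as for $C$, and $C'\cup\{y\}$ has at most $l$ centers. Therefore

$$F(C)-F(C\cup\{y\})\le F(C')-F(C'\cup\{y\})\le F(C')-F(C)=\rho. \tag{5}$$

Call each nonempty set $A^i\cap C^j$ a *piece*. Denote its size by $w_{ij}$ and its centroid by $\mu_{ij}$, and put

$$\alpha_{ij}=w_{ij}\|\mu_{ij}-x^i\|^2,\qquad \beta_{ij}=w_{ij}\|\mu_{ij}-c^j\|^2 .$$

Both numbers are taken to be zero for an empty intersection. We have $\alpha_{ij}\le g$ and $\|\mu_{ij}-x^i\|^2\le r$.

We say that $c^j$ *owns* the cell $A^i$ if $1.1\,\|x^i-c^j\|<\|x^i-c^{j'}\|$ for all $j'\ne j$. A cell has at most one owner. Let $J$ index the centers that own no cell, and put $t=|J|$. Mark one owned cell for each of the $l-t$ owners. There are at most $l-1$ cells. Hence $t\ge1$, and at most $t-1$ cells are unmarked.

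Consider a piece with $j\in J$, and write $u=\|\mu_{ij}-x^i\|$ and $v=\|\mu_{ij}-c^j\|$. Since $c^j$ does not own $A^i$, some other center lies within $1.1(u+v)$ of $x^i$. By (1), moving the piece to that center costs at most

$$w_{ij}\big((2.1u+1.1v)^2-v^2\big)\le 23\,\alpha_{ij}+\tfrac12\beta_{ij}.$$

Here we used $4.62\,uv\le18.5\,u^2+0.29\,v^2$. Deleting each $c^j$, $j\in J$, separately and summing the resulting bounds, we get

$$t\rho\le\sum_{j\in J}\sum_i\big(23\,\alpha_{ij}+\tfrac12\beta_{ij}\big). \tag{6}$$

Suppose first that $A^i$ has no owner. We apply (5) with $y=x^i$ and move the pieces of $A^i$ with $j\in J$ to this center. This gives

$$\sum_{j\in J}\beta_{ij}\le\sum_{j\in J}\alpha_{ij}+\rho. \tag{7}$$

Suppose next that $A^i$ is owned by $c^e$, and consider a piece with $j\in J$. Its centroid lies in the convex Voronoi region of $c^j$, so $v\le u+\|x^i-c^e\|$. Ownership gives $1.1\,\|x^i-c^e\|\le u+v$. It follows that $\|x^i-c^e\|\le20u$ and $v\le21u$. Thus

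$$\beta_{ij}\le441\,\alpha_{ij},\qquad \|c^e-c^j\|^2\le(42u)^2\le1764\,r. \tag{8}$$

Put $\alpha=\sum_{j\in J}\sum_i\alpha_{ij}$. At most $t-1$ cells have no owner, so (6)–(8) yield $t\rho\le243.5\,\alpha+\frac12(t-1)\rho$. Hence

$$t\rho\le500\,\alpha. \tag{9}$$

Let $s\le k-1$ be the number of cells that meet some $C^j$ with $j\in J$. Then $\alpha\le tsg$, and therefore $\rho\le500\,sg$. This proves the first bound.

For the second bound we estimate $s$. Since $\alpha\le mr$, inequality (9) gives $t\le500\,mr/\rho$. Let a marked cell with owner $c^e$ meet $C^j$, where $j\in J$. Deleting $c^e$ and moving its cluster to $c^j$ shows, by (1) and (8), that $\rho\le1764\,r\,|C^e|$. The owners have disjoint clusters, so there are at most $1764\,mr/\rho$ such marked cells. Adding the unmarked cells gives $s\le2264\,mr/\rho$. Consequently,

$$\rho^2\le500\cdot2264\,mrg\le1100^2\,mrg. \qquad\square$$

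THEOREM 4.3. *For both the auxiliary problem and the full step, Algorithm 4.1 has ratio $m$. If $X$ is a global minimizer, then for both problems it has ratio*

$$\min\big\{2200\sqrt{m(1+\ln m)},\ \ 2000\,(k-1)(1+\ln m)\big\}.$$

*Proof.* The first claim follows from (4) and Lemma 4.1. At a global minimizer we have $G^*\le D^*=\Delta_k$. Apply Theorem 4.2 with $l=k$, and bound $r$ and $g$ by Lemma 4.1. □

Any descent method started from $X\cup\{y\}$, including that of [4], preserves the guarantee for the full step. Theorem 4.2 also limits how far the sequence of optimal values can be from convex.

COROLLARY 4.4. *For every data set and all $l\ge k\ge2$,*

$$\Delta_l\le\min\{500(k-1),\ 1100\sqrt m\}\,\Delta_k .$$

*Proof.* Take a global minimizer $X$ in Theorem 4.2. Then $r\le g\le\Delta_k$ by (4). □

Remark 6.1 shows that both terms are sharp up to constants.

## 5. Hardness of the Auxiliary Clustering Problem

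Throughout this section $Q\ge14$ is a fixed integer. We first restate Theorem 2.1 for real matrices.

LEMMA 5.1. *From a 3-CNF formula with $N$ clauses one can compute, in time $2^{\sqrt N\operatorname{polylog}N}$, an integer $d\ge N$ and a rational linear map $B:\mathbb R^{d^2}\to\mathbb R^{d\times d}$ with the following properties.*

*(a) For all unit vectors $u$, $\|B(u)\|_F\le2$.*

*(b) If the formula is satisfiable, then $\|B(u)\|_{\rm op}\ge1/2$ for some unit vector $u$.*

*(c) If it is unsatisfiable, then $\|B(u)\|_{\rm op}\le1/(10Q)$ for all unit vectors $u$.*

*Proof.* Apply Theorem 2.1 with $\eta=(20Q)^{-2}$. Identify $\mathbb C^s$ with $\mathbb R^{2s}$ and $\mathbb C^s\otimes\mathbb C^s$ with $\mathbb R^{2s^2}$. Let $B(u)$ be the matrix of the real bilinear form $(x,y)\mapsto\operatorname{Re}\,u^*T(x\otimes y)$. Then $\|B(u)\|_F=\sqrt2\,\|Tu\|\le\sqrt2\,\|u\|$, and

$$\max_{\|u\|=1}\|B(u)\|_{\rm op}=\max_{\|x\|=\|y\|=1}\|T(x\otimes y)\|.$$

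The right-hand side equals $1$ in the satisfiable case. In the other case it is at most $1/(20Q)$, because $T^2\preceq T$. Round the coefficients so that $B(u)$ changes by at most $\|u\|/(20Q)$ in the Frobenius norm. Then pad with zeros to $d=\max\{2s,N\}$. □

From now on, $d$ is assumed to be sufficiently large in terms of $Q$.

*Random Vectors.* Put $M=d^Q$ and $h=\lceil\ln d\rceil$. Independently for $i=1,\dots,M$, draw two independent standard Gaussian vectors $\xi^i,\zeta^i\in\mathbb R^d$. Define $\tilde b^i\in\mathbb R^{d^2}$ by

$$u^T\tilde b^i=(\xi^i)^TB(u)\,\zeta^i\qquad\text{for all }u .$$

Let $b^i$ be a rational vector with $\|b^i-\tilde b^i\|\le1$. Generating the Gaussian coordinates to polynomially many bits is enough for this. In addition, draw independent unit vectors $v^i$ uniformly from $\{\pm1/d\}^{d^2}$.

LEMMA 5.2. *With probability $1-o(1)$ the following statements hold.*

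*(a) For all $i\ne j$, $\|b^i\|\le5d$ and $|(v^i)^Tv^j|\le1/4$.*

*(b) If the formula is satisfiable, then some unit vector $u$ has $u^Tb^i\ge2h-1$ for at least $d^{Q-6}$ indices $i$.*

*(c) If it is unsatisfiable, then every unit vector $u$ has $|u^Tb^i|\ge h/2$ for fewer than $d^3$ indices $i$.*

*Proof.* (a) Each of the events $\|\xi^i\|^2>2d$, $\|\zeta^i\|^2>2d$ and $|(v^i)^Tv^j|>1/4$ has probability $e^{-\Omega(d)}$, and there are polynomially many of them. Outside these events, Lemma 5.1(a) gives $\|\tilde b^i\|\le2\|\xi^i\|\|\zeta^i\|\le4d$.

For the other two parts, fix a unit vector $u$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B(u)$. By rotational invariance, $u^T\tilde b^i$ is distributed as $\sum_j\sigma_j\gamma_j\gamma_j'$, where all $\gamma_j,\gamma'_j$ are independent standard Gaussians.

(b) Choose $u$ with $\sigma_1\ge1/2$. If $\gamma_1,\gamma_1'\ge2\sqrt h$, then the first term is at least $2h$. The remaining sum is symmetric and independent of the first term. Since $\Pr(\gamma_1\ge2\sqrt h)\ge e^{-2h}/(11\sqrt h)$, we obtain

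$$\Pr(u^T\tilde b^i\ge2h)\ge\frac{e^{-4h}}{242\,h}\ge d^{-5}.$$

The expected number of such indices is at least $d^{Q-5}$, and the Chernoff bound proves the claim.

(c) Put $\lambda=5Q$, so that $\lambda\sigma_j\le1/2$ for all $j$. Then

$$\mathbb E\exp(\lambda u^T\tilde b^i)=\prod_j(1-\lambda^2\sigma_j^2)^{-1/2}\le\exp\big(\lambda^2\|B(u)\|_F^2\big)\le e^{100Q^2}.$$

Markov's inequality gives

$$\Pr(|u^T\tilde b^i|\ge h/4)\le2e^{100Q^2}d^{-5Q/4}\le1/M .$$

The probability that this event occurs for at least $d^3$ indices is at most $\binom M{d^3}M^{-d^3}\le1/(d^3)!$.

The unit sphere of $\mathbb R^{d^2}$ has a $1/(4d)$-net with at most $(1+8d)^{d^2}$ points. With probability $1-o(1)$, every point of the net therefore has fewer than $d^3$ such indices. Now let $u$ be any unit vector and $u'$ a nearest net point. If $|u^Tb^i|\ge h/2$, then $|(u')^T\tilde b^i|\ge h/2-2\ge h/4$. This proves (c). □

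*Data Set.* We work in dimension $n=2d^2$ and put $k=M+1$. The given centers are

$$x^i=(0,\,hv^i),\qquad i=1,\dots,M .$$

The data set consists of $M$ groups. Group $i$ contains the two points $(\pm b^i,hv^i)$ and $W$ copies of $x^i$, where $W\ge d^{10}$ is chosen later. Thus $m=M(W+2)$. We denote the collection of the $2M$ points $(\pm b^i,hv^i)$ by $Z$.

In the next two lemmas we assume that the conclusions of Lemma 5.2 hold. If $a$ belongs to group $j$ and $i\ne j$, then

$$\|a-x^i\|^2=\|a-x^j\|^2+\|x^i-x^j\|^2\ge\|a-x^j\|^2+1 .$$

Since $\|a-x^j\|\le5d$, it follows that

$$\|a-x^i\|\ge\|a-x^j\|+\frac1{11d}. \tag{10}$$

Hence the groups are the cells of $X$, and there are no ties. Each $x^i$ is the centroid of its group. Thus **$X$ is a strict local minimizer**.

The following duality argument controls all collections of centers at once. Define

$$\Psi_0(y)=\sum_{a\in Z}\big(r_a+1-\|a-y\|^2\big)_+ .$$

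LEMMA 5.3. *Let $50d^2\le\Gamma\le W/(900d^2)$, and suppose that $\Psi_0(y)\le\Gamma$ for all $y$. Then every nonempty finite collection $Y$ of centers satisfies*

$$F(Y)\ge F(X)-\Gamma\,(|Y|-M).$$

*Proof.* Put $\delta=\Gamma/(W+2)$, so that $\sqrt\delta\le1/(30d)$. Define

$$\Psi(y)=\sum_{a\in A}\big(r_a+\delta-\|a-y\|^2\big)_+ .$$

Considering each point together with its nearest center in $Y$, we get

$$F(Y)\ge\sum_{a\in A}(r_a+\delta)-\sum_{y\in Y}\Psi(y)=F(X)+M\Gamma-\sum_{y\in Y}\Psi(y).$$

It remains to show that $\Psi(y)\le\Gamma$ for every $y$.

If $\|y-x^i\|^2\ge\delta$ for all $i$, then only points of $Z$ contribute. In this case $\Psi(y)\le\Psi_0(y)\le\Gamma$.

Suppose that $\|y-x^i\|^2<\delta$ for some $i$. By (10), every point $a$ of another group satisfies

$$\|a-y\|\ge\sqrt{r_a}+\frac1{11d}-\sqrt\delta\ge\sqrt{r_a}+\sqrt\delta ,$$

so it contributes nothing. The set $S$ of contributing points thus lies in group $i$ and contains the $W$ copies of $x^i$. By (2),

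$$\Psi(y)\le\delta|S|+|S|\,\|\mu(S)-x^i\|^2 .$$

If $S$ contains both or neither of the points $(\pm b^i,hv^i)$, the last term vanishes and $\Psi(y)\le\Gamma$. Otherwise,

$$\Psi(y)\le\Gamma-\delta+\frac{25d^2}{W+1}\le\Gamma. \qquad\square$$

LEMMA 5.4. *The constructed instance has the following properties.*

*(a) If the formula is satisfiable, then $G^*\ge d^{Q-6}$.*

*(b) If it is unsatisfiable, then $D^*\le d^7$.*

*(c) If $W=d^{Q+5}$, then $X$ is a global minimizer in both cases.*

*Proof.* (a) Take $u$ from Lemma 5.2(b), and let $y=(hu,0)$. For at least $d^{Q-6}$ of the points $a=(b^i,hv^i)$,

$$r_a-\|a-y\|^2=2h\,u^Tb^i-2h^2\ge2h^2-2h\ge1 .$$

(b) Fix $y$, and let $S\subseteq Z$ consist of the points contributing to $\Psi_0(y)$. We may assume that $S\ne\emptyset$. Since $r_a=\|a\|^2-h^2$, identity (2) with $x=0$ gives

$$\Psi_0(y)\le|S|\big(\|\mu(S)\|^2-h^2+1\big).$$

Write $\mu(S)=(\bar b,h\bar v)$. Each $v^i$ occurs at most twice in $S$, so $\|\bar v\|^2\le\frac14+2/|S|$. Therefore

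$$\Psi_0(y)\le2h^2+|S|\big(\|\bar b\|^2-\tfrac34h^2+1\big).$$

If $\|\bar b\|\le\frac34h$, the bracket is negative. Otherwise, apply Lemma 5.2(c) to $u=\bar b/\|\bar b\|$. Fewer than $d^3$ points of $S$ have projection at least $h/2$ on $(u,0)$, and every projection is at most $5d$. Hence

$$\tfrac34h|S|\le\tfrac12h|S|+5d^4,$$

which gives $|S|\le d^4$ for large $d$. In both cases $\Psi_0(y)\le2h^2+25d^6\le d^7$. Lemma 5.3 with $\Gamma=d^7$ and $|Y|=M+1$ proves the claim.

(c) We always have $\Psi_0(y)\le2M(25d^2+1)\le52d^{Q+2}$. Apply Lemma 5.3 with $\Gamma=52d^{Q+2}$ and $|Y|=M$. □

We can now prove the main lower bound. It allows the algorithm to move all centers, although it only has to compete with the best insertion of one center.

THEOREM 5.5. *Suppose that Assumption 1 holds, and fix $\varepsilon\in(0,1/2)$. In each of the following cases, no randomized polynomial time algorithm finds, on all instances, $k$ centers $Y$ with $F(X)-F(Y)\ge G^*/R$.*

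*(a) The given $X$ is a strict local minimizer and $R=m^{1-\varepsilon}$.*

*(b) The given $X$ is a global minimizer and $R=\max\{m^{1/2-\varepsilon},k^{1-\varepsilon}\}$.*

*This remains true for instances with $n\le m^\varepsilon$. In particular, these ratios are impossible both for the auxiliary problem and for the full step.*

*Proof.* Put $Q=\lceil24/\varepsilon\rceil$. In case (a) take $W=d^{10}$, so that $m\le2d^{Q+10}$. In case (b) take $W=d^{Q+5}$, so that $m\le2d^{2Q+5}$. Recall that $k=d^Q+1$. In both cases

$$R\le2d^{Q+10-\varepsilon Q}<d^{Q-13},\qquad n=2d^2\le m^\varepsilon .$$

Run the supposed algorithm on the constructed instance for its polynomial time bound. Accept the formula if it returns $k$ centers $Y$ with $F(X)-F(Y)>d^7$.

With probability $1-o(1)$, the conclusions of Lemma 5.2 hold and $X$ has the required optimality property. By Lemma 5.4, an unsatisfiable formula is then rejected. A satisfiable formula is accepted whenever the algorithm succeeds, since $G^*/R>d^7$. Running the procedure twice and accepting if either run accepts makes the error smaller than $1/3$. The total time is $2^{\sqrt N\operatorname{polylog}N}$, which contradicts Assumption 1.

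The last statement follows from $G^*\le D^*$. □

## 6. NP-Hardness of the Full Step

For the full step from a global minimizer, Assumption 1 can be replaced by $\mathrm P\ne\mathrm{NP}$. We construct two competing partitions. One is known and has $k-1$ clusters. The other is much better, but it can be realized with $k$ clusters only if a graph has a small vertex cover.

*Data Set.* Let $H$ be a simple graph with $N\ge2$ vertices, a nonempty edge set $E$ and vertex cover number $\tau$. Choose integers

$$t\ge72,\qquad p=100N^2t,\qquad p-Nt\le q\le p,$$

and put $K^*=q+t\tau$.

We introduce *labels*. There are $p$ rows, $q$ columns, and $t$ copies $(u,s)$, $s\in\mathbb Z_t$, of every vertex $u$. We name $|E|t$ of the rows by the pairs $(e,s)\in E\times\mathbb Z_t$. The data points are triples of labels of two kinds.

1. For each row and each column there is a *grid point*. It consists of this row, this column and a private label used nowhere else.
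2. For each edge $e=uw$ and all $s,s'\in\mathbb Z_t$ there is an *edge point*. It consists of $(u,s)$, $(w,s')$ and the row $(e,s+s')$.

Two distinct points share at most one label. A row belongs to at most $t$ edge points, and any label other than a row belongs to at most $p$ points. The number of points satisfies $pq\le m\le2p^2$.

We use one coordinate for each label. A point has the entry $1-t/(25m)$ in its row coordinate, the entry $1$ in its other two coordinates, and zeros elsewhere. Define $\theta$ by $1-\theta=(1-t/(25m))^2$. Then

$$t/25\le\theta m\le2t/25,\qquad \theta p\le1/30. \tag{11}$$

Half the squared distance between two distinct points equals $2$ if they share a row, $2-\theta$ if they share another label, and $3-\theta$ if they are disjoint. The sum of squares of a cluster $S$ around its centroid is therefore

$$\frac1{2|S|}\sum_{a,a'\in S}\|a-a'\|^2=(2-\theta)(|S|-1)+\frac{\nu(S)+\theta\kappa(S)}{|S|}. \tag{12}$$

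Here $\nu(S)$ counts the ordered pairs of disjoint points, and $\kappa(S)$ counts the ordered pairs of distinct points with a common row. In particular, the partition into rows has cost $2(m-p)$.

LEMMA 6.1. *For this data set the following statements hold.*

*(a) If $p<K^*$, then $F_p^*=2(m-p)$.*

*(b) If $p+1<K^*$, then $F_{p+1}^*\ge2(m-p)-3$.*

*(c) $F_{K^*}^*\le2(m-K^*)+1-t/25$.*

*Proof.* We begin with (c). Take a minimum vertex cover, and assign every edge to one of its endpoints in the cover. By minimality, every vertex of the cover receives an edge. Group the edge points by the copy of the assigned endpoint, and group the grid points by columns. This gives $K^*$ nonempty clusters with $\nu=\kappa=0$. Their cost is $(2-\theta)(m-K^*)$, and (c) follows from (11) and $K^*\le2p$.

For (a) and (b), consider a partition into $K\in\{p,p+1\}$ nonempty clusters, where $K<K^*$. We show that its cost is at least

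$$2(m-K)-(K-p). \tag{13}$$

Call a cluster *large* if it has at least $36$ points, and *small* otherwise. In each large cluster $S$ choose a most frequent label that is not private, and call it the *leader*. The points of $S$ that do not contain the leader are its *outliers*. Denote their number by $\omega(S)$. We claim that

$$\nu(S)\ge|S|\,\omega(S)/6. \tag{14}$$

If the leader occurs at most $|S|/6$ times, then every point is disjoint from at least half of $S$, and (14) follows. Otherwise, an outlier meets at most three of the points containing the leader. It is thus disjoint from at least $|S|/6-3\ge|S|/12$ of them. Counting these pairs in both orders proves (14).

Let $\omega$ be the total number of outliers. If $\omega\ge t/2$, then (11), (12) and (14) bound the cost from below by

$$2(m-K)-\theta m+t/12\ge2(m-K).$$

So assume that $\omega<t/2$. We prove that every row is a leader. Let $i$ and $j$ be the numbers of rows and columns, respectively, that are not leaders.

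Suppose that $j=0$. Let $y_u$ be the fraction of the copies of the vertex $u$ that are leaders, and put $L=t\sum_uy_u$. Select each vertex $u$ independently with probability $y_u$, and add one endpoint of every uncovered edge. Taking expectations gives

$$\tau\le\sum_uy_u+\sum_{uw\in E}(1-y_u)(1-y_w).$$

Hence at least $t(t\tau-L)$ edge points contain no vertex copy that is a leader. Such a point is an outlier unless its cluster is small or is led by a row. There are at most $K-q-L$ clusters of these two kinds, and each contains at most $t$ edge points that are not outliers. Therefore

$$\omega\ge t(t\tau-L)-t(K-q-L)=t(K^*-K)\ge t,$$

a contradiction. Thus $j\ge1$.

Suppose now that $i\ge1$ as well, and let $z$ be the number of small clusters. There are at most $K-z$ leaders, and $ij$ grid points contain no leader. Hence

$$i+j\ge q-1+z,\qquad ij\le\omega+35z. \tag{15}$$

If $\min\{i,j\}\ge72$, then $ij\ge36(i+j)\ge36(q-1)+36z$, which contradicts (15). Otherwise $i+j\le p+71$, and so $z\le p-q+72\le2Nt$. In this case

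$$ij\ge i+j-1\ge q-2\ge98N^2t>t/2+70Nt,$$

which again contradicts (15). Thus $i=0$.

Consequently, at least $p$ clusters are led by rows. Such a cluster satisfies

$$\kappa(S)\ge\big(|S|-\omega(S)\big)\big(|S|-\omega(S)-1\big)\ge|S|\big(|S|-1-2\omega(S)\big).$$

By (12), (14) and $2\theta\le1/6$, its cost is at least $2(|S|-1)$. There are at most $K-p$ other clusters. Each has at most $p+t/2\le2p$ points, and hence cost at least $2(|S|-1)-1$. Summation gives (13). □

THEOREM 6.2. *Suppose that $\mathrm P\ne\mathrm{NP}$, and fix $\varepsilon\in(0,1/2)$. No deterministic polynomial time algorithm has ratio $\max\{m^{1/2-\varepsilon},k^{1-\varepsilon}\}$ for the full step, even if the given centers form a global minimizer.*

*Proof.* The standard reduction from 3-SAT [24] produces a graph $H$ and a positive integer $k_0\le\tau$, with equality exactly when the formula is satisfiable. Put

$$t=(200N)^{\lceil2/\varepsilon\rceil},\qquad q=p+1-k_0t,\qquad k=p+1,$$

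and let $X$ consist of the centroids of the rows. The construction takes polynomial time, and $K^*=k+t(\tau-k_0)$.

By Lemma 6.1(a), $X$ is a global minimizer. If $\tau=k_0$, then $D^*\ge t/25$ by Lemma 6.1(c). If $\tau>k_0$, then $D^*\le3$ by Lemma 6.1(b). The ratio in the theorem is at most

$$2p^{1-\varepsilon}\le200N^2t^{1-\varepsilon}<t/75 .$$

An algorithm with this ratio decreases $F$ by more than $3$ exactly when the formula is satisfiable. □

REMARK 6.1. Let $H$ be a single edge, and take $q=p+2-t$, so that $K^*=p+2$. Lemma 6.1 gives $\Delta_{p+1}\le3$ and $\Delta_{p+2}\ge t/25$. Both $p$ and $\sqrt m$ are of order $t$. Hence Corollary 4.4 is sharp up to constants, already for two consecutive drops.

## 7. Conclusions

We have studied the worst-case accuracy of one step of incremental sum-of-squares clustering. From globally optimal centers, splitting one cluster recovers a fraction $\Omega(1/\sqrt{m\log m})$ of the optimal decrease, even when the optimal $k$-partition is entirely different from the given one. From arbitrary centers it recovers $1/m$. Under randomized ETH, the exponent $1/2$ at global minimizers and the exponent $1$ at strict local minimizers are best possible, for the auxiliary problem as well as for the full step. For a deterministic full step from a global minimizer, the exponent $1/2$ is best possible unless $\mathrm P=\mathrm{NP}$.

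The lower bounds apply to every polynomial time choice of starting points and local method. They use instances with many clusters, so they do not conflict with the accurate results reported in [4] for $k\le25$. We leave open whether the polynomial lower bounds for the auxiliary problem follow from $\mathrm P\ne\mathrm{NP}$ alone.

## References

[1] A. Likas, N. Vlassis, J. Verbeek, The global k-means clustering algorithm, Pattern Recognition 36 (2003) 451–461.

[2] A. Bagirov, Modified global k-means algorithm for minimum sum-of-squares clustering problems, Pattern Recognition 41 (2008) 3192–3199.

[3] B. Ordin, A. Bagirov, A heuristic algorithm for solving the minimum sum-of-squares clustering problems, Journal of Global Optimization 61 (2015) 341–361.

[4] N. Karmitsa, A. Bagirov, S. Taheri, New diagonal bundle method for clustering problems in large data sets, European Journal of Operational Research 263 (2017) 367–379.

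[5] P. Hansen, E. Ngai, B. Cheung, N. Mladenović, Analysis of global k-means, an incremental heuristic for minimum sum-of-squares clustering, Journal of Classification 22 (2005) 287–310.

[6] P. Awasthi, A. Blum, O. Sheffet, Stability yields a PTAS for k-median and k-means clustering, in: Proceedings of FOCS, 2010.

[7] O. du Merle, P. Hansen, B. Jaumard, N. Mladenović, An interior point algorithm for minimum sum-of-squares clustering, SIAM Journal on Scientific Computing 21 (1999) 1485–1505.

[8] D. Aloise, A. Deshpande, P. Hansen, P. Popat, NP-hardness of Euclidean sum-of-squares clustering, Machine Learning 75 (2009) 245–248.

[9] P. Awasthi, M. Charikar, R. Krishnaswamy, A. K. Sinop, The hardness of approximation of Euclidean k-means, arXiv:1502.03316 (2015).

[10] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, E. van Wijland, Spectral dual fitting for k-means, arXiv:2607.14654 (2026).

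[11] A. Kel'manov, A. Pyatkin, On a version of the problem of choosing a vector subset, Journal of Applied and Industrial Mathematics 3 (2009) 447–455.

[12] B. Bollobás, V. Nikiforov, Hermitian matrices and graphs: singular values and discrepancy, Discrete Mathematics 285 (2004) 17–32.

[13] A. Bhaskara, M. Charikar, R. Manokaran, A. Vijayaraghavan, On quadratic programming with a ratio objective, arXiv:1101.1710 (2011).

[14] L. Kozma, The price of incrementality in k-center clustering, arXiv:2606.08713 (2026).

[15] D. Boley, Principal direction divisive partitioning, Data Mining and Knowledge Discovery 2 (1998) 325–344.

[16] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit, Local search heuristics for k-median and facility location problems, SIAM Journal on Computing 33 (2004) 544–562.

[17] A. Gupta, K. Tangwongsan, Simpler analyses of local search algorithms for facility location, arXiv:0809.2554 (2008).

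[18] A. Harrow, A. Montanaro, Testing product states, quantum Merlin–Arthur games and tensor optimization, Journal of the ACM 60 (1) (2013), Article 3.

[19] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou, Hypercontractivity, sum-of-squares proofs, and their applications, in: Proceedings of STOC, 2012.

[20] D. Hanson, F. Wright, A bound on tail probabilities for quadratic forms in independent random variables, Annals of Mathematical Statistics 42 (1971) 1079–1083.

[21] P. Berman, G. Schnitger, On the complexity of approximating the independent set problem, Information and Computation 96 (1992) 77–94.

[22] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, Journal of Computer and System Sciences 63 (2001) 512–530.

[23] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, P. Shor, The power of unentanglement, Theory of Computing 5 (2009) 1–42.

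[24] M. Garey, D. Johnson, Computers and Intractability, W. H. Freeman, San Francisco, 1979.
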